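# On the Storage Capacity of a Perceptron Predicting a Random Bit Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about a learning model is how much random data it can memorize. A perceptron with $n$ weights memorizes about $2n$ independent labels. In next-bit prediction, however, every label reappears in the following $n$ inputs. Schröder, Kinzel and Kanter (1996) found by simulation that the capacity for a periodic random bit sequence drops to $1.70\pm0.02$ bits per weight, and left its calculation open. In this paper, we prove that this problem has a sharp threshold $\alpha_c$, and give an exact formula for it in terms of a least-squares constant. We also prove $3/2<\alpha_c<2$. Hence a perceptron stores strictly fewer next bits than independent labels.

## 1. Introduction

Predicting the next symbol of a sequence from a window of previous symbols is now a standard way to train neural networks. The simplest model of this kind is one linear threshold unit whose weights slide along a bit sequence. It was studied in statistical physics as a bit generator (Eisenstein et al., 1995). More recently, it has become a basic model in the theory of autoregressive learning (Malach, 2024; Joshi et al., 2025; Doron-Arad et al., 2026).

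A classical measure of the power of such a unit is its storage capacity, the number of random examples per weight that it can fit exactly. Cover (1965) showed that the capacity is $2$ for inputs in general position with independent labels, by counting the regions of a hyperplane arrangement. Gardner (1988) extended the calculation to positive margins by the replica method, and Shcherbina and Tirozzi (2003) proved her formula. López et al. (1995) calculated that correlations between examples can push the capacity below $2$.

Schröder, Kinzel and Kanter (1996) asked for the capacity when the examples are all the windows of a random bit sequence placed on a ring, each labeled by the bit that follows it. They reported that they could not complete the replica calculation, and measured $1.70\pm0.02$. We know of no earlier formula for this number, and of no proof that a threshold exists or differs from $2$.

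The difficulty is that the same bits generate both the hyperplane arrangement and the required sign pattern, so counting regions does not give the probability of storage. Universality theorems for message passing with structured matrices (Dudeja et al., 2023; Wang et al., 2024) do not apply either, since they use independent entries or an independent randomization of the matrix.

**Our Contributions.** We solve the problem of Schröder, Kinzel and Kanter.

- We prove that exact storage of the whole sequence has a sharp threshold. It is located where the least-squares prediction error of the sequence crosses an explicit curve.
- We identify the limit of this prediction error as a quadratic minimum over independent exponential variables.
- We prove that the capacity lies strictly between $3/2$ and Cover's value $2$.

Section 2 fixes the notation, Section 3 states the formula, and Section 4 gives the bounds. Section 5 compares the result with Cover's theorem and with the simulations, and Section 6 concludes. All proofs are in the Supplementary Material.

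## 2. Preliminary

Let $x=(x_t)_{t\in\mathbb Z_m}$ consist of independent uniform signs.

**Definition 1 (Storage).** The sequence $x$ is *stored with window $n$* if some $w\in\mathbb R^n$ satisfies
$$x_t\sum_{k=1}^n w_kx_{t-k}>0\qquad\text{for all }t\in\mathbb Z_m .$$

Let $(Sf)_t=f_{t-1}$ and $L=\operatorname{span}(Sx,\dots,S^nx)$. Call a vector $Z$ *aligned* if $x_tZ_t>0$ for all $t$. Two aligned vectors have positive inner product, which gives the following criterion.

**Lemma 1.** *If $L$ contains an aligned vector, then $x$ is stored. If $L^\perp$ contains one, then $x$ is not stored.*

**Definition 2 (Prediction Error).** Let $(u_j)_{j\in\mathbb Z}$ be independent exponential variables of mean one. For $0<\delta<1$, put
$$s(\delta)=\inf_p\ \mathbb E\,u_0|p_0|^2 .$$
Here $p=(p_j)$ ranges over square-integrable complex sequences that are jointly stationary with $u$, have mean $1$, and have spectral measure supported in $[0,\delta]\subset\mathbb R/\mathbb Z$. By convention, $j\mapsto e^{-2\pi\mathrm ij\theta}$ has frequency $\theta$. We call $\mathbb Eu_0|p_0|^2$ the *energy* of $p$.

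The function $s$ is nonincreasing. With $\Phi$ and $\phi$ the standard normal distribution function and density, we also define
$$r(\delta)=(1-\delta)\Big(1+\frac{a\delta}{\phi(a)}\Big),\qquad a=\Phi^{-1}(\delta).$$

## 3. The Storage Capacity for Random Bit Sequences

Our main result is the following.

**Theorem 1.** *Let*
$$\delta_c=\inf\{\delta\in[1/2,1):s(\delta)\le r(\delta)\},\qquad \alpha_c=1/\delta_c .$$
*Suppose that $m,n\to\infty$ with $m/n\to\alpha$.*

*(i) If $\alpha<\alpha_c$, then $x$ is stored with probability tending to $1$.*

*(ii) If $\alpha>\alpha_c$, then $x$ is stored with probability tending to $0$.*

The next result explains the name of $s$.

**Theorem 2.** *If $s$ is continuous at $\delta$ and $n=\lfloor\delta m\rfloor$, then*
$$\frac1m\,\mathbb E\min_w\sum_t\Big(x_t-\sum_{k=1}^nw_kx_{t-k}\Big)^2\longrightarrow s(\delta).$$

*Outline of the Proof of Theorem 1.* We construct an aligned vector in $L$ below the threshold, and in $L^\perp$ above it. In both cases we alternate a regularized projection with a coordinatewise nonlinearity. The iteration is of the memory-free message passing type (Ma and Ping, 2017; Dudeja et al., 2023). As in Bolthausen (2014), its convergence is read from the correlation of consecutive iterates.

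The main work is to show that the iterates have nearly Gaussian coordinates, although the projection and the nonlinearity depend on the same bits. For this we analyze their discrete Jacobians and apply Stein's method, in the manner of Chatterjee (2009) and Nourdin et al. (2010). The error is $m^{-1/2+o(1)}$, which is small enough for three further steps to remove all violated constraints.

## 4. Bounds for the Storage Capacity

**Theorem 3.** *Let $u$ be exponential with mean one.*

*(i) For $0<\delta<1$ and $b=(1-\delta)/\delta$,*
$$0<s(\delta)\le\frac1{\mathbb E(u+b)^{-1}}-b<1 .$$

*(ii) We have $\lim_{\delta\downarrow1/2}s(\delta)>1/2$.*

*(iii) Consequently, $3/2<\alpha_c<2$.*

## 5. Comparison with Earlier Results

### 5.1. Next Bits versus Independent Labels

If the labels are independent of a design matrix of full rank, the expected least-squares error is $1-\delta$. The equation $1-\delta=r(\delta)$ has the unique solution $\delta=1/2$, which is Cover's threshold. For next bits, Theorem 3(ii) shows that the least-squares error at this point is strictly larger. By Theorem 1, this excess error accounts for the whole loss of capacity.

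### 5.2. The Formula versus Simulations

The following evaluation is heuristic and is not used in any proof. Each new lag multiplies the least-squares error by $1-\varrho^2$, where $\varrho$ is a sample partial autocorrelation. The usual approximation $\mathbb E\varrho^2\approx1/m$ gives $s(\delta)\approx e^{-\delta}$ when $\delta$ is not close to $1$. Solving $e^{-\delta}=r(\delta)$ gives $\delta\approx0.592$, or $\alpha_c\approx1.69$. Schröder et al. (1996, Table 1) measured $1.69\pm0.01$ for $n=100$ and $1.70\pm0.02$ for $n=400$.

## 6. Conclusion and Future Work

We determined the storage capacity of a perceptron on a periodic random bit sequence and showed that it is below Cover's value. Two questions remain.

(1) We have no closed form for $s$. Sharper bounds on it would immediately certify digits of $\alpha_c$.

(2) For a sequence that is not closed into a ring, Schröder et al. measured $1.82\pm0.02$. Our proof uses invariance under cyclic shifts and does not cover that variant.

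---

# Supplementary Material

## A. Preliminary on Random Circulant Matrices

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Products and functions of vectors are coordinatewise. Put $\ell=\log m$, $\zeta=e^{-2\pi\mathrm i/m}$ and $\hat f(\omega)=m^{-1/2}\sum_tf_t\zeta^{\omega t}$. Let
$$X=m^{-1/2}\sum_ax_aS^a,\qquad U=X^*X .$$
Then $S^jx=\sqrt m\,Xe_j$ and $\widehat{Xw}=\hat x\hat w$. In this section, each of the independent coordinates of $x$ may be either a sign or a standard complex Gaussian.

Write $Y\prec b$, or $Y=O_\prec(b)$, if
$$\|Y\|_{L^q}\le b\exp(\ell^{0.95+o(1)})\quad\text{for some }q=\ell^{0.05-o(1)},\ q\le \ell^{0.05},$$
uniformly in all indices. The factor multiplying $b$ is $m^{o(1)}$. Such bounds are preserved by products and by maxima over $m^{O(1)}$ indices. An event of probability at most $e^{-c\ell^{1.1}}$ has indicator $\prec m^{-C}$ for every $C$. Our variables have polynomially bounded $L^q$ norms, so we discard such events in these estimates.

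Each deduction below changes $q$ and the exponent by a bounded factor. Deductions are nested at most $O((\log\log\ell)^2)$ deep, so the total change is a factor $\ell^{o(1)}$, which the notation absorbs.

**Lemma 2.** *Fix an arc $I\subset\mathbb R/\mathbb Z$, and let $\Pi$ project onto the coordinates $k$ with $k/m\in I$. With probability at least $1-e^{-c\ell^{1.1}}$, we have $\|X\|\le\ell$ and $U+\Pi\succeq e^{-3\ell^{0.7}}$.*

*Proof.* The first bound follows from the subgaussian tails of $\hat x(\omega)$. Put $\epsilon=e^{-\ell^{0.7}}$, $d=\lceil\ell^{0.4}\rceil$, $k=2d+2$ and $b=\lceil e^{\sqrt\ell}\rceil$. Call $\omega$ *small* if $|\hat x(\omega)|\le\epsilon$.

Take a set $\Omega$ of $d$ frequencies with $\omega+\omega'\ne0$ for all $\omega,\omega'\in\Omega$. Let $\xi=(\operatorname{Re}\hat x(\omega))_{\omega\in\Omega}$, and let $g$ be an independent standard Gaussian vector. The coefficients $c_a$ of $\operatorname{Re}x_a$ in $g\cdot\xi$ satisfy $\sum c_a^2=|g|^2/2$ and $|c_a|\le|g|\sqrt{d/m}$. Also $|\mathbb Ee^{\mathrm iv\operatorname{Re}x_a}|\le e^{-v^2/4}$ for $|v|\le1$. Hence all of $\Omega$ is small with probability at most
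$$e^{d/2}\mathbb Ee^{-|\xi|^2/2\epsilon^2}=e^{d/2}\mathbb Ee^{\mathrm ig\cdot\xi/\epsilon}\le e^{d/2}\big(\mathbb Ee^{-|g|^2/8\epsilon^2}+\mathbb P(|g|>m^{1/4})\big)\le(4\epsilon)^d .$$
Any $k$ frequencies contain such a set $\Omega$. So, except with probability $m(4kb\epsilon)^d\le e^{-\ell^{1.1}/2}$, no $kb$ consecutive frequencies contain $k$ small ones. The small frequencies then form clusters of fewer than $k$ points, at mutual distance greater than $b$.

The Turán–Nazarov inequality (Nazarov, 1993) gives $\int_{I'}|f|^2\ge c^k\int_0^1|f|^2$ for every trigonometric polynomial $f$ with at most $k$ terms, where $c>0$ depends only on the arc $I'$. Choose a smooth $0\le\chi\le1_I$ equal to $1$ on an arc. In the Fourier basis, $\operatorname{diag}\chi(j/m)$ has entries $\hat\chi(\omega-\omega')+O(m^{-2})$, where $\hat\chi(j)=O(j^{-2})$ are the Fourier coefficients of $\chi$. Its cluster blocks are thus at least $c^k-O(1/m)$, and its entries between clusters have absolute row sums $O(1/b)$.

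Let $P$ project onto the small frequencies. We obtain $P\Pi P\succeq c^kP/2$, and therefore
$$|Pw|\le C^k\big(|\Pi w|+|w-Pw|\big).$$
Since $|w-Pw|^2\le\epsilon^{-2}w^*Uw$, the claim follows. ∎

**Definition 3 (Systems).** Fix $\delta\in(0,1)$ and $n=\lfloor\delta m\rfloor$. Let $B=\Theta(\Theta U\Theta+\Psi)^{-1}\Theta$, in one of two settings.

- *Primal:* $\Psi=I$ and $\Theta=\operatorname{diag}\vartheta(k/m)$, with $\vartheta$ a fixed real Lipschitz function vanishing outside $(0,\delta)$. Put $M=XBX^*$ and $y=Mx=\sqrt m\,XBUe_0$.
- *Dual:* $\Theta=I$ and $\Psi=e^{\ell^{0.8}}\operatorname{diag}\psi(k/m)$, where $\psi=\min(1,\operatorname{dist}(\cdot,[0,\delta])/\varepsilon)$ on $\mathbb R/\mathbb Z$, for a fixed $\varepsilon>0$ with $\delta+2\varepsilon<1$. Put $M=I-XBX^*$ and $y=\sqrt m\,XBe_0$.

We set $B=0$ outside the *good event* $\{\|X\|\le\ell,\ \Theta U\Theta+\Psi\succeq e^{-3\ell^{0.7}}\}$, whose probability is bounded in Lemma 2.

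Always $0\preceq M\preceq I$. For a primal system, $y$ and the range of $M$ lie in $L$. For a dual system they lie in $L^\perp$ on the good event, because
$$X^*M=\Psi BX^*,\qquad X^*y=\sqrt m\,(e_0-\Psi Be_0).\tag{1}$$

A *word* is a product of boundedly many factors $X,X^*,B$, possibly empty.

**Lemma 3.** *Let $A$ be a word.*

*(i) We have $\|A\|\prec1$, and its entries in the Fourier basis satisfy $\hat A_{\omega\omega'}\prec(1+|\omega-\omega'|)^{-1}$, with cyclic distance.*

*(ii) A first derivative of $A$ in $x_a$ is a bounded sum of terms $\pm m^{-1/2}A_1S^{\pm a}A_2$, with words $A_1,A_2$ not depending on $a$. Derivatives of order $j\le3$ have norm $\prec m^{-j/2}$, also after moving $x_a$ by at most $2\ell$.*

*(iii) Let $f$ be fixed, with bounded derivatives of orders one to three. Then $\mathbb Ef(A_{tt'})$ changes by $O_\prec(m^{-1/2})$ when signs are replaced by complex Gaussians.*

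*(iv) For signs and $t\ne t'$, we have $\mathbb EA_{tt'}\prec m^{-1/2}$.*

Derivatives refer to the formula for $B$ before the cutoff.

*Proof.* (i) The shift commutes with $X$ and $X^*$, and conjugation by it changes $\Theta$ and $\Psi$ by $O_\prec(1/m)$. Hence $\|SAS^{-1}-A\|\prec1/m$. The Fourier entries of this difference are $(\zeta^{\omega-\omega'}-1)\hat A_{\omega\omega'}$.

(ii) Use $\partial B=-B(\partial U)B$. The allowed move changes $U$ by $O(\ell^2/\sqrt m)$, which preserves the bound on the inverse up to a factor $2$.

(iii) We use Lindeberg's method. Let each coordinate be Gaussian with probability $\theta$, and differentiate the expectation in $\theta$. Expand the term for coordinate $a$ around $x_a=0$. The two laws have the same moments up to order two, except for $\mathbb Ex_a^2$ and its conjugate. By (ii), the third-order remainders total $O_\prec(m^{-1/2})$. At the same cost, we may evaluate all second derivatives at the same point $x$.

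It remains to bound $\sum_a\partial_a^2f(A_{tt'})$ for the holomorphic derivative $\partial_a$; the antiholomorphic case is identical. By (i), a word applied to a basis vector has Fourier coefficients $\prec m^{-1/2}$. Parseval's identity then gives
$$m^{-1}\sum_a|(A_1S^{\pm a}A_2)_{tt'}|^2\prec1/m,$$
which handles products of first derivatives. The matrix $m^{-1}\sum_aS^aA_2S^a$ retains only the Fourier entries $(\omega,-\omega)$ of $A_2$. Therefore
$$m^{-1}\sum_a(A_1S^aA_2S^aA_3)_{tt'}\prec m^{-1}\sum_\omega(1+|2\omega|)^{-1}\prec1/m .$$

(iv) The Gaussian law is invariant under $x_a\mapsto\zeta^ax_a$, which multiplies $A_{tt'}$ by $\zeta^{t-t'}$. The Gaussian mean is thus zero, and (iii) applies. ∎

## B. Proofs of Results on the Prediction Error

In this section $x$ is complex Gaussian, so the variables $u_\omega=|\hat x(\omega)|^2$ are independent exponentials. We identify a vector $w$ with the polynomial $p(\omega)=\sum_kw_k\zeta^{\omega k}$. Then $w^*Uw=m^{-1}\sum_\omega u_\omega|p(\omega)|^2$.

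Let $\sigma_n$ be the minimum of this form over polynomials of degree at most $n$ with $w_0=1$, and let $p_n$ be the minimizer. The pair $(u_\omega,p_n(\omega))$ is stationary in $\omega$. Moreover, $\sigma_n\le\sigma_0=m^{-1}\sum u_\omega$.

Call a sequence *simple for $\delta$* if $p_j=1+\sum_kg_kf_{j-k}$, where:

- $f_j$ is a fixed bounded function of finitely many neighboring variables $u_{j+k}$;
- $g_k=\int\chi(\theta)e^{-2\pi\mathrm ik\theta}d\theta$, with $\chi$ smooth and compactly supported in $(0,\delta)$.

Applied to the periodic sequence $(u_\omega)$, the same formula gives a bounded polynomial with $w_0=1$. Its other coefficients vanish unless $k/m\in\operatorname{supp}\chi$, and its energy converges to that of $p$.

**Lemma 4.** *The infimum defining $s(\delta)$ may be taken over simple sequences.*

*Proof.* Replace an admissible $p$ by its conditional expectation given all the variables $\min(u_j,b)$. This preserves the mean and does not enlarge the spectral support. The conditional expectation of $u_0$ is at most $(1+1/b)\min(u_0,b)$. By Jensen's inequality, the energy grows by at most a factor $1+1/b$.

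On functions of the truncated variables, the energy is continuous in $L^2$. Now $p-1$ is an $L^2$ limit of centered bounded local functions of these independent variables, so its spectral measure has no atoms. Filter it by some $\chi$ close to $1_{(0,\delta)}$, and then replace it by a local approximation. Finally let $b\to\infty$. ∎

Define
$$R_n=\min\Big\{\sum_{\omega\ne0}u_\omega|p(\omega)|^2:\ \deg p\le n,\ p(0)=1\Big\},$$
where $p(0)$ is the value at $\omega=0$. This variable is independent of $u_0$. The orthonormal polynomials of our quadratic form have modulus $|p_j|/\sqrt{\sigma_j}$, so the formula for the Christoffel function (Simon, 2005) gives
$$\frac1{u_0+R_n}=\frac1m\sum_{j=0}^n\frac{|p_j(0)|^2}{\sigma_j},\qquad \mathbb E\frac{u_0}{u_0+R_n}=\frac{n+1}m.\tag{2}$$

**Lemma 5.** *The function $v\mapsto\mathbb P(R_n\ge v)$ is log-concave. If $n/m$ stays bounded away from $1$, then $\mathbb P(R_n<v)\le Cv$, and the variables $(u_0+R_n)^{-1}$ are uniformly integrable.*

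*Proof.* As a minimum of linear functions, $R_n$ is concave in $u$. The first claim follows because marginals of log-concave functions are log-concave (Prékopa, 1973). By (2), $\mathbb P(R_n\ge c)\ge c$ for some $c>0$. Log-concavity gives $\mathbb P(R_n\ge v)\ge c^{v/c}$ for $v\le c$. Hence $\mathbb P(R_n<v)\le Cv$ and $\mathbb P(u_0+R_n<v)\le Cv^2$. ∎

**Lemma 6.** *If $n/m\to\theta\in(0,1)$, then*
$$s(\theta+)\le\liminf\mathbb E\sigma_n\le\limsup\mathbb E\sigma_n\le s(\theta),\qquad \liminf\mathbb E\sigma_n>0 .$$

*Proof.* The upper bound follows from Lemma 4. Take $\theta<\theta'<\theta''<1$. By (2) and Lemma 5, some $j\in[\theta'm,\theta''m]$ has $\mathbb E[|p_j(0)|^2/\sigma_j]\le C$. The average of $|p_j(\omega)|^2$ is at least $1$, so $\mathbb E\sigma_n\ge\mathbb E\sigma_j\ge1/C$.

Replace $p_j$ by $1$ on the event $\{\sigma_0>2\}$, which changes its energy by $o(1)$. It is now bounded in $L^2$. Take a subsequential limit in law of the periodic sequences $(u_\omega,p_j(\omega))$. The limit is stationary and square-integrable, and its second component has mean $1$.

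That component is annihilated by every filter whose symbol is smooth and vanishes on $[0,\theta'']$, since this holds before the limit and the filter is summable. It is therefore admissible for $s(\theta'')$. Apply Fatou's lemma and let $\theta''\downarrow\theta$. ∎

**Proof of Theorem 3.** (i) Positivity follows from Lemma 6. For the upper bound, take $p_j=1+\sum_kg_kf(u_{j-k})$, with $g_k=\int_0^\delta e^{-2\pi\mathrm ik\theta}d\theta$ and $\mathbb Ef(u)=0$. We have $g_0=\sum|g_k|^2=\delta$. With $F=1+\delta f(u)$, the energy is thus $\mathbb E(u+b)F^2-b$. Choose $F$ proportional to $(u+b)^{-1}$ with mean $1$. The last inequality in (i) is Jensen's.

(ii) Suppose the claim fails. By Lemma 6 and a diagonal argument, there is a sequence with $n/m\to1/2$ and $\limsup\mathbb E\sigma_n\le1/2$.

Write $u=u_0$, $R=R_{n-1}$ and $p=p_n(0)$. Minimizing first with the value $p$ fixed leaves $u|p|^2+R|p-p^\circ|^2$ plus a constant, where $p^\circ$ does not depend on $u$. Thus $p=p^\circ R/(u+R)$. The normal equations give $\mathbb E\sigma_n=\mathbb Eup$, and stationarity gives $\mathbb Ep=1$. Integration by parts in $u$ yields
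$$\mathbb E\sigma_n=\mathbb E\frac{pR}{u+R}=1-\mathbb E\frac{pu}{u+R}.$$
By the Cauchy–Schwarz inequality,
$$\frac{(1-\mathbb E\sigma_n)^2}{\mathbb E\sigma_n}\le\mathbb E\,g(R),\qquad g(v):=\mathbb E\frac u{(u+v)^2}.\tag{3}$$
The left side is at least $1/2-o(1)$. We show that the right side has a smaller limit.

Test the definition of $R$ with $n^{-1}\sum_{k<n}\zeta^{\omega k}$. This gives $R\le\sum_{\omega\ne0}c_\omega u_\omega$, with $\sum c_\omega\to1$ and $\max c_\omega\le4/\pi^2+o(1)$. A subsequential limit $R_\infty$ therefore has $\mathbb ER_\infty^2\le1+4/\pi^2<2$. In particular,
$$h(v)=\mathbb P(R_\infty>v)-e^{-v}$$
is not identically zero. By log-concavity, $h\ge0$ up to some point $v_0$, and $h\le0$ after it.

Let $u'$ be an independent copy of $u$. By (2),
$$\int_0^\infty gh=\mathbb E\frac{R_\infty}{u+R_\infty}-\mathbb E\frac{u'}{u+u'}=0,$$
so $0<v_0<\infty$. The function $g$ is a mixture of strictly log-convex functions, so $g'/g$ is strictly increasing. Hence
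$$\mathbb Eg(R_\infty)-\mathbb Eg(u')=\int_0^\infty g'h=\int_0^\infty\Big(\frac{g'}g-\frac{g'(v_0)}{g(v_0)}\Big)gh<0 .$$
Near zero, $g=O(\log(1/v))$ and $g'=O(1/v)$. Lemma 5 therefore justifies these integrals and gives $\mathbb Eg(R)\to\mathbb Eg(R_\infty)$. Finally $\mathbb Eg(u')=\frac12\mathbb E(u+u')^{-1}=\frac12$, contradicting (3).

(iii) Since $r$ is continuous and $r(1/2)=1/2$, part (ii) gives $\delta_c>1/2$. At $\delta=2/3$ we have $\mathbb E(u+\frac12)^{-1}=0.9229\ldots$, so the bound in (i) is below $0.584$. On the other hand, $r(2/3)=0.596\ldots$. By continuity, $\delta_c<2/3$. ∎

## C. Gaussian Approximation of the Iterates

From now on $x$ consists of signs, unless stated otherwise. Fix a system.

Let $D_aF$ be half the difference between the values of $F$ at $x_a=1$ and $x_a=-1$. For a vector $F$, let $JF=(D_aF_t)_{t,a}$. We have
$$D_a(FF')=F\,D_aF'+(D_aF)F'-2x_aD_aF\,D_aF'.\tag{4}$$
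We use the moment inequality (Boucheron et al., 2005)
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_a|D_aF|^2\Big)^{1/2}\Big\|_{L^q},\qquad q\ge2.\tag{5}$$

Call a random vector $F$ *smooth* if $\|\hat F\|_\infty\prec1$ and $\|JF\|\prec1$. Call it *regular* if also $\|F\|_\infty\prec1$. For example, $\sqrt m\,e_t$ is smooth. Once $\|JF\|\prec1$ is known, (5) shows that the other two bounds need only be checked for the means.

A matrix is *negligible* if its columns have norm $\prec m^{-1/2}$. Its Frobenius norm is then $\prec1$. It remains negligible after multiplication on the left by a matrix of norm $\prec1$.

**Lemma 7.**

*(a) If $A$ is a word and $F$ is smooth, then $AF$ is smooth and*
$$J(AF)=A\,JF+N+\Delta .$$
*Here $\Delta$ is negligible, and $N$ is a bounded sum of matrices with $a$-th column $\pm m^{-1/2}A_1S^{\pm a}A_2F$.*

*(b) For such $N$ and smooth $F'$, we have $\|N\|\prec1$ and $\|J(N^\top F')\|\prec1$.*

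*(c) If $|F|,|F'|\prec\sqrt m$ and $\|JF\|,\|JF'\|\prec1$, then $m^{-1}F\cdot F'$ is within $O_\prec(m^{-1/2})$ of its mean.*

*(d) The bounds $\|F\|_\infty,\|JF\|\prec1$ are preserved by coordinatewise products, and by functions with bounded first and second derivatives.*

*Proof.* The expansion in (a) follows from (4) and Lemma 3(ii). Lemma 3(i) bounds $\|\widehat{AF}\|_\infty$. The matrix with columns $m^{-1/2}S^{\pm a}v$ has norm $\|\hat v\|_\infty$, so $\|N\|\prec1$.

Each term of $N^\top F'$ has as its Fourier transform the product of those of $A_1^\top F'$ and $A_2F$, up to reflection. So (b) follows from (4) and the inequality $\|P\circ P'\|\le\|P\|\|P'\|$ for entrywise products. The same inequality and Taylor's formula give (d). In (c), the gradient has norm $\prec m^{-1/2}$ by (4), and (5) applies. ∎

A *field* is a random vector with $F(Sx)=SF(x)$. Replacing $x$ by $Sx$ leaves $U$ and $B$ unchanged, and conjugates $M$ by $S$. Thus $M$ maps fields to fields. For two fields, $\mathbb EF_0F_0'=m^{-1}\mathbb E\,F\cdot F'$. Put
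$$\tau=\mathbb EM_{00},\qquad\tau_2=\mathbb E(M^2)_{00},\qquad\mathcal M=\{M-\tau I,\ M^2-\tau_2I\}.$$
A *multiplier* is a field $d$ with $\mathbb Ed_0=0$ and $\|d\|_\infty,\|Jd\|\prec1$. We identify it with a diagonal matrix. An *alternating product* is a matrix $W=M_0d^1M_1\cdots d^kM_k$, with $M_j\in\mathcal M$, multipliers $d^j$, and $0\le k=O(\log\log\ell)$.

**Lemma 8.** *For every alternating product $W$ and multiplier $d$, the vectors $\sqrt m\,We_t$ and $\sqrt m\,dWe_t$ are regular. In particular, $\|M-\tau I\|_\infty\prec m^{-1/2}$.*

*Proof.* We use induction on $k$. For $k=0$, the first vector is smooth by Lemma 7(a). Its means are $\prec1$ by the centering and Lemma 3(iv).

Suppose the first claim holds for length $k$, and put $F=\sqrt m\,dWe_t$. Lemma 7(d) bounds $\|F\|_\infty$ and $\|JF\|$. By shift invariance, $\mathbb E|\hat F(\omega)|^2$ does not depend on $t$. Averaging over $t$ bounds it by $\mathbb E\|dW\|^2\prec1$. So $F$ is regular.

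For $M'\in\mathcal M$, the vector $M'F$ is smooth, and it remains to bound its means. For a suitable $j$,
$$\mathbb E(M'dW)_{t't}=m^{-1}\mathbb E\operatorname{tr}(S^jM'dW)=\mathbb E\big[d_0\,(WS^jM')_{00}\big].$$
By the induction hypothesis for $W^\top$ and Lemma 7(c), the last factor is within $O_\prec(m^{-1/2})$ of a constant. Since $\mathbb Ed_0=0$, the expectation is $\prec m^{-1/2}$. ∎

We now define the fields used in the construction. Let $\mathcal G_0$ consist of the linear combinations of
$$\sqrt m\,XAe_j-\big(\mathbb E(UA)_{jj}\big)S^jx,\tag{6}$$
where $A$ is a word in $U$ and $B$. Linear combinations always have boundedly many terms, with deterministic coefficients $\prec1$.

For $G\in\mathcal G_i$ and a function $f$ with bounded derivatives of orders one to three, put
$$h=xf(xG)-c_0x-c_1G,\qquad c_0=\mathbb Ef_e(G_0),\quad c_1=\mathbb Ef'(x_0G_0),\tag{7}$$
where $f_e$ is the even part of $f$. Let $\mathcal G_{i+1}$ consist of the linear combinations of elements of $\mathcal G_i$ and fields $M'h$ with $M'\in\mathcal M$. All these fields are odd under $x\mapsto-x$, so they have mean zero.

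**Proposition 1.** *Let $i=O(\log\log\ell)$ and $G,G'\in\mathcal G_i$.*

*(i) Suppose that $F(x_0,g)$, $g\in\mathbb R^2$, and its derivatives in $g$ up to order three are bounded by $C(1+|g|)^3$. Then*
$$\mathbb EF(x_0,G_0,G_0')=\mathbb EF(x_0,\xi,\xi')+O_\prec(m^{-1/2}),$$
*where $(\xi,\xi')$ is centered Gaussian with the covariance of $(G_0,G'_0)$, and is independent of $x_0$.*

*(ii) For $h$ in (7), we have $\mathbb Eh_0G_0'\prec m^{-1/2}$, and $\mathbb Eh_0x_a\prec m^{-1/2}$ for all $a$.*

*(iii) If $\mathbb EG_0^2\prec m^{-1/2}$, then $\mathbb EG_0^4\prec m^{-3/4}$.*

*Proof.* We prove by induction that every $G\in\mathcal G_i$ has the following two properties.

- **(H1)** $G$ is regular and $\|JG\|_\infty\prec m^{-1/2}$.
- **(H2)** $JG=K+\Delta$ with $\Delta$ negligible. Here $K$ is a combination of at most $C^{i+1}$ matrices $PN$ and $PS^j$, where $N$ is as in Lemma 7, and $P=I$ or $P=Wd$ as in Lemma 8.

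By Lemmas 7(b) and 8, (H2) implies that the rows of $K$ satisfy
$$|K_t|\prec1,\qquad\|JK_t\|\prec m^{-1/2}.\tag{8}$$
By (5), each $D_aG_t$ is then within $O_\prec(m^{-1/2})$ of its mean, which is $\mathbb Ex_aG_t$.

*Step 1: level zero.* The field (6) is smooth and centered, hence regular. Lemma 7(a) gives (H2). Moreover,
$$\mathbb E\,x_a(\sqrt m\,XAe_j)_t=\mathbb E(UA)_{t-a,j}.$$
This is $\prec m^{-1/2}$ unless $t-a=j$, in which case the centering in (6) removes it. So (H1) holds.

*Step 2: (H1) and (H2) imply (i)–(iii) at the same level.* Let $T_\theta$ be the noise operator on the cube, which multiplies monomials of degree $k$ by $\theta^k$. Put $Q=\int_0^1T_\theta\,d\theta$. Checking on monomials gives, for any function $Y$,
$$\mathbb EYG_0'=\sum_a\mathbb E\,[D_aY\cdot QD_aG_0'].\tag{9}$$
Let $\Gamma_t=\sum_aD_aG_t\,QD_aG_t'$. This is a field with mean $\mathbb EG_0G_0'$.

The operator $T_\theta$ is an average, and $D_aT_\theta=\theta T_\theta D_a$, so $Q$ preserves our norm bounds. By (8) and Lemma 7(c), $K_t\cdot QK_t'$ has variance $\prec1/m$. The Frobenius bounds on $\Delta$ and $\Delta'$ give $\sum_t(\Gamma_t-K_t\cdot QK_t')^2\prec1$. Averaging over $t$, we obtain
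$$\operatorname{Var}\Gamma_0\prec1/m.\tag{10}$$

Apply (9) to $Y=F(x_0,G_0^1,G_0^2)$, with $G^1,G^2\in\mathcal G_i$. By (H1), the chain rule for $D_aY$ has error $\prec1/m$ when $a\ne0$, and error $\prec1$ when $a=0$. Each error is multiplied by $QD_aG_0'\prec m^{-1/2}$. With (10), this gives
$$\mathbb E\,G_0'F=\sum_{k=1}^2\mathbb E[G_0'G_0^k]\ \mathbb E\,\partial_kF+O_\prec(m^{-1/2}).\tag{11}$$
Only two derivatives of $F$ were used.

For (i), differentiate in $\theta$ the expectation of $F$ at $\sqrt\theta\,(G_0,G_0')+\sqrt{1-\theta}\,(\xi,\xi')$. By (11) and Gaussian integration by parts, the derivative is $O_\prec(\theta^{-1/2}m^{-1/2})$. Integrating proves (i).

The first part of (ii) follows from (11) and the choice of $c_1$. Next, Taylor's formula and (H1) give
$$Jh=d\,JG+d'+\text{negligible},\qquad d=f'(xG)-c_1,\quad d'=f_e(G)-c_0.\tag{12}$$
Indeed, the error is $\prec1/m$ off the diagonal and $\prec m^{-1/2}$ on it. Both $d$ and $d'$ are multipliers by Lemma 7(d). Since $\mathbb Eh_0x_a=\mathbb ED_ah_0$, the rest of (ii) follows.

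For (iii), apply (9) with $Y=G_0^3$ and $G'=G$. This gives
$$\mathbb EG_0^4=3\,\mathbb EG_0^2\Gamma_0+O_\prec\big(m^{-1/2}\|G_0\|_{L^2}+m^{-1}\big).$$
Now use $3G_0^2\Gamma_0\le\frac12G_0^4+\frac92\Gamma_0^2$. By (10) and the assumption, $\mathbb E\Gamma_0^2\prec1/m$.

*Step 3: the next level.* The field $h$ is centered and has $\|Jh\|\prec1$, so it is regular. The same then holds for $M'h$. Lemma 7(a) and (12) give
$$J(M'h)=M'd\,JG+M'd'+N+\text{negligible},$$
which proves (H2). Finally,
$$\mathbb E\,x_a(M'h)_t=\mathbb E\,h_0(M'S^{t-a}x)_0 .$$
The field $M'S^{t-a}x$ is a multiple of $S^{t-a}x$ plus an element of $\mathcal G_0$. By (ii) at level $i$, this expectation is $\prec m^{-1/2}$. This proves (H1). ∎

## D. Proofs of Theorems 1 and 2

For a system, put
$$\beta=\mathbb Ex_0y_0,\qquad\nu=\frac{\mathbb Ey_0^2}{\beta^2}-1,\qquad\eta=\frac{\tau_2}{\tau^2}-1\le\frac1\tau-1 .$$
Note that $y-\beta x\in\mathcal G_0$.

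**Proposition 2.** *Let $\lambda\in(0,1)$ and $\tau_0>1-\lambda$. There is $\gamma>0$ with the following property. Suppose that, along a sequence of $m$, a system satisfies*
$$\tau\ge\tau_0,\qquad\frac1{1+\nu}\ge r(\lambda)-\gamma,$$
*and $\beta,\nu$ are bounded below by positive constants. Then $\operatorname{range}M+\mathbb Ry$ contains an aligned vector with probability tending to $1$.*

*Proof. Step 1: the nonlinearity.* Let $\xi$ be standard normal, $a=\Phi^{-1}(\lambda)$, and $\mu(a)=\mathbb E(\xi+a)_+=\phi(a)+a\lambda$. Direct calculation gives
$$r(\lambda)=\frac{(1-\lambda)\mu(a)}{\phi(a)},\qquad1-r(\lambda)=\frac{\lambda\mu(-a)}{\phi(a)}=r(1-\lambda).$$
Let $z_k$ be the coefficients of $z(\xi)=(\xi+a)_+$ in the orthonormal Hermite basis, and put $H=\sum_{k\ge2}z_k^2>0$. Then
$$z_0=\mu(a),\qquad z_1=\lambda,\qquad\sum_{k\ge2}kz_k^2=\operatorname{Var}z'(\xi)=\lambda(1-\lambda).$$
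The functions $z$ and $z-\xi-a$ have product zero, which gives $H=\lambda(1-\lambda)-\mu(a)\mu(-a)$. Consequently, both quantities
$$\nu z_0^2+\eta H\qquad\text{and}\qquad\eta\sum_{k\ge2}kz_k^2$$
equal $z_1^2$ at the values $\eta=\lambda/(1-\lambda)$ and $\nu=1/r(\lambda)-1$.

Our system has $\eta\le1/\tau_0-1<\lambda/(1-\lambda)$. For small $\gamma$, both quantities are therefore at most $(1-c)z_1^2$. This persists, with a smaller $c$, after we mollify $z$ into a smooth nonnegative function.

Adding a constant to $z$ changes only $z_0$. Since $\nu$ is bounded above and below, we can add a bounded constant, depending on $m$, so that
$$\nu z_0^2+\eta H=z_1^2,\qquad\eta\sum_{k\ge2}kz_k^2\le(1-c)z_1^2,\qquad z\ge\kappa,\tag{13}$$
where $\kappa>0$ does not depend on $m$.

*Step 2: the iteration.* In the notation of (7), define
$$\mathcal T_fG=\frac{(M-\tau)h}\tau+\frac{c_0(y-\beta x)}\beta\in\mathcal G_{i+1}.$$
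We have the exact identity
$$\frac{Mh}\tau+\frac{c_0y}\beta=xf(xG)+(\mathcal T_fG-c_1G),\tag{14}$$
and the left side lies in $\operatorname{range}M+\mathbb Ry$.

Write $(M-\tau)^2=(\tau_2-\tau^2)+(M^2-\tau_2)-2\tau(M-\tau)$. Also, $(M-\tau)(y-\beta x)$ is a multiple of $x$ plus an element of $\mathcal G_0$. Using the symmetry of $M$ and Proposition 1(ii), we obtain
$$\mathbb E(\mathcal T_fG)_0(\mathcal T_fG')_0=\eta\,\mathbb Eh_0h_0'+\nu c_0c_0'+O_\prec(m^{-1/2}),\tag{15}$$
where $h',c_0'$ are associated with $G'$.

Suppose that $f=z$, and that $G_0,G_0'$ have variance one and correlation $\varrho$. By Proposition 1(i), the right side of (15) equals $z_1^2g(\varrho)+O_\prec(m^{-1/2})$, where
$$g(\varrho)=z_1^{-2}\Big(\nu z_0^2+\eta\sum_{k\ge2}z_k^2\varrho^k\Big).$$
By (13), $g(1)=1$ and $|g'|\le1-c$ on $[-1,1]$.

Let $G^0$ be $y-\beta x$, and let $G^{i+1}$ be $\mathcal T_zG^i$, each normalized to have coordinates of variance one. Then $\varrho_i=\mathbb EG_0^iG_0^{i+1}$ satisfies
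$$1-\varrho_{i+1}\le(1-c)(1-\varrho_i)+O_\prec(m^{-1/2}).$$
The standard deviation of $(\mathcal T_zG^i)_0$ and the constant $c_1$ both equal $z_1+O_\prec(m^{-1/2})$. So after $i=O(\log\log\ell)$ steps, (14) gives $Z\in\operatorname{range}M+\mathbb Ry$ and $V\in\mathcal G_{i+1}$ with
$$x_tZ_t\ge\kappa+x_tV_t\quad\text{for all }t,\qquad v:=\mathbb EV_0^2\le(\log\ell)^{-2}.$$

*Step 3: removing the violations.* Fix a smooth $f\ge0$ with bounded derivatives, such that $f=0$ on $[-\kappa/10,\infty)$ and $f(b)+b\ge-\kappa/5$ for all $b$. Add to $Z$ the vector (14) with $G=V$.

This lowers the constant in the last inequality by $\kappa/5$ and replaces $V$ by $\mathcal T_fV-c_1V$. Since $f$ vanishes near zero, (15) and Proposition 1(i) bound the new variance by
$$Ce^{-c/v}+O_\prec(m^{-1/2}).$$
After one such correction, $v\le\ell^{-2}$. After a second, $v\prec m^{-1/2}$ and $x_tZ_t\ge3\kappa/5+x_tV_t$.

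Finally, put $F=xf(xV)$. Since $f(b)\le Cb^4$, Proposition 1(iii) gives $\mathbb E\sum_t|F_t|\prec m^{1/4}$. By Lemma 8,
$$\|(M-\tau)F\|_\infty\le\|M-\tau I\|_\infty\sum_t|F_t|\longrightarrow0\quad\text{in probability}.$$
Hence, with probability tending to $1$, we have $x_t(Z+MF/\tau)_t\ge2\kappa/5-o(1)$ for all $t$. ∎

It remains to choose systems with the right parameters.

**Proposition 3.** *Let $0<\delta<\delta_1<1$, and let $\gamma>0$ be small.*

*(i) Some primal system satisfies, for large $m$,*
$$\tau\ge\delta-\gamma,\qquad\frac1{1+\nu}\ge\beta\ge1-s(\delta)-\gamma.$$

*(ii) Every sequence of $m$ has a subsequence along which some dual system satisfies*
$$\tau\ge1-\delta-\gamma,\qquad\beta\to1,\qquad\frac1{1+\nu}\ge s(\delta_1)-\gamma.$$

*Proof.* (i) Since $M^2\preceq M$, we have $\mathbb Ey_0^2\le\beta$, so $1/(1+\nu)\ge\beta$. By Lemma 3(iii), we may estimate $\tau$ and $\beta=\mathbb E(UBU)_{00}$ in the Gaussian model. On the good event,
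$$U_{00}-(UBU)_{00}=\min_v\big\{(e_0+\Theta v)^*U(e_0+\Theta v)+|v|^2\big\}.$$
Take a simple sequence of energy at most $s(\delta)+\gamma/2$. The coefficient vector $w$ of its periodic version has bounded norm. Let $\vartheta$ equal a large constant $b$ on $\operatorname{supp}\chi\cup[\gamma/4,\delta-\gamma/4]$, and test with $v=(w-e_0)/b$. This proves the bound on $\beta$.

Consider the vectors that are supported where $\vartheta=b$, and whose Fourier transform vanishes wherever $u_\omega<1/b$. They form a space of expected dimension at least $(\delta-\gamma/2-1/b-o(1))m$. On it, the quadratic form of $\Theta U\Theta$ is at least $b|v|^2$. So $M$ has at least that many eigenvalues of size $b/(b+1)$ or more. This proves the bound on $\tau$.

(ii) By (1), $x\cdot y=m$ on the good event, so $\beta\to1$. On that event we also have
$$\operatorname{tr}M=\operatorname{tr}\Psi B\ge\sum_k\frac{\Psi_{kk}}{1+\Psi_{kk}},$$
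because $B_{kk}\ge1/(U+\Psi)_{kk}$ and $U_{kk}=1$. Thus $\tau\ge1-\delta-2\varepsilon-o(1)$. Since $\mathbb Ey_0^2=\mathbb E(BUB)_{00}\le\mathbb EB_{00}$, it remains to bound $B_{00}$. We first work in the Gaussian model.

Fix a small $\gamma'>0$. By (2) and Lemma 5, there is $b>0$ such that, for all large $m$,
$$\frac1m\sum_{j\le\delta_1m}\mathbb E\Big[\frac{|p_j(0)|^2}{\sigma_j};\,u_0<b\Big]\le\frac{\gamma'(\delta_1-\delta)}2 .$$
By Fatou's lemma, there are a continuity point $\theta\in(\delta,\delta_1)$ of $s$ and a subsequence along which the summand with index $n'=\lfloor\theta m\rfloor$ is at most $\gamma'$.

Let $p'$ be the periodic version of a simple sequence for $\theta$ with energy at most $s(\theta)+\gamma'b$. By Pythagoras' theorem and Lemma 6,
$$\mathbb E\,u_0|p_{n'}(0)-p'(0)|^2\le\gamma'b+o(1).$$
Let $w$ and $w'$ be the coefficient vectors of $p_{n'}(\omega)$ and $p'(\omega)1_{u_\omega\ge b}$. Parseval's identity gives
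$$\mathbb E\big[|w-w'|^2;\sigma_0\le2\big]\le3\gamma'+o(1).$$
For $j\ne0$, the coefficient $w_j'$ has mean zero by stationarity. Changing one $u_\omega$ changes it by $O(1/m)$, so $\mathbb E|w_j'|^2=O(1/m)$ by the Efron–Stein inequality. Choose $\varepsilon<\min(\gamma,\theta-\delta)/3$ sufficiently small, and put $k=\lfloor\varepsilon m\rfloor$. Then
$$\mathbb E\Big[\sum_{j=1}^k|w_j|^2;\sigma_0\le2\Big]\le7\gamma'.\tag{16}$$

Let $T$ be the Toeplitz submatrix of $U$ on the indices $-k,\dots,n'-k$. Outside these indices, $\Psi$ equals $e^{\ell^{0.8}}$. By Lemma 2 and the Schur complement formula, with probability tending to $1$,
$$B_{00}\le\big((T-\ell^4e^{-\ell^{0.8}}I)^{-1}\big)_{00}\le(1+o(1))(T^{-1})_{00}.$$
The inversion formula of Gohberg and Semencul (1972) gives this diagonal entry as
$$(T^{-1})_{00}=\frac1{\sigma_{n'}}\Big(\sum_{j=0}^k|w_j|^2-\sum_{j=n'-k+1}^{n'}|w_j|^2\Big).$$
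Let $f\ge0$ be smooth, with bounded derivatives and $f(v)=1/v$ for $v\ge1/2$. On the good event, $B_{00}\ge1/\sigma_0$. Therefore (16) and Lemma 6 give
$$\mathbb Ef(B_{00})\ge\mathbb E\sigma_{n'}-14\gamma'-o(1)\ge s(\delta_1)-14\gamma'-o(1).$$

By Lemma 3(iii), the same bound holds for signs. For signs, $B_{00}$ is within $O_\prec(m^{-1/2})$ of its mean by Lemma 7(a),(c), and that mean is at least $1-o(1)$. Hence $1/\mathbb EB_{00}\ge s(\delta_1)-14\gamma'-o(1)$. Take $\gamma'=\gamma/15$. ∎

**Proof of Theorem 2.** Let $P_L$ be the orthogonal projection onto $L$. A primal system has $M\preceq P_L$, so
$$m^{-1}\mathbb E|x-P_Lx|^2\le1-\beta.$$
A dual system has $y\perp L$, so the Cauchy–Schwarz inequality gives
$$m^{-1}\mathbb E|x-P_Lx|^2\ge\frac1{1+\nu}.$$
Apply Proposition 3, and let $\gamma\downarrow0$ and $\delta_1\downarrow\delta$. ∎

**Proof of Theorem 1.** Storage is monotone in $n$, so it suffices to take $n=\lfloor\delta m\rfloor$ for a fixed $\delta\in(0,1)$ with $\delta\ne\delta_c$. It also suffices to prove the conclusion along a further subsequence of any given subsequence.

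By Theorem 3, $1/2<\delta_c<2/3$. Since $s$ is nonincreasing and $r$ is continuous,
$$s(\delta)\ge r(\delta_c)\quad(\delta<\delta_c),\qquad s(\delta)\le r(\delta_c)\quad(\delta>\delta_c).$$

Take a primal and a dual system from Proposition 3, with parameters $(\beta,\nu)$ and $(\beta',\nu')$. Since $0<s<1$, for small $\gamma$ the numbers $\beta,\beta'$ are bounded away from zero and $\nu,\nu'$ are bounded above. The vectors $y,y'$ are orthogonal, so
$$\mathbb E(y-\beta x)_0(y'-\beta'x)_0=-\beta\beta'.$$
The Cauchy–Schwarz inequality gives $\nu\nu'\ge1$. Thus $\nu$ and $\nu'$ are also bounded away from zero.

If $\delta>\delta_c$, take $\lambda=1-\delta_c$ and $\tau_0\in(\delta_c,\delta)$. Then $1-s(\delta)\ge1-r(\delta_c)=r(\lambda)$. For small $\gamma$, Proposition 2 applies to the primal system and gives an aligned vector in $L$ with probability tending to $1$.

If $\delta<\delta_c$, take $\delta_1\in(\delta,\delta_c)$, $\lambda=\delta_c$ and $\tau_0\in(1-\delta_c,1-\delta)$. Then $s(\delta_1)\ge r(\lambda)$. For small $\gamma$, Proposition 2 applies to the dual system and gives an aligned vector in $L^\perp$ with probability tending to $1$.

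Lemma 1 completes the proof. ∎
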